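# The Price of Noise in Stochastic Gradient Langevin Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slow Stochastic Gradient Langevin Boosting (SGLB) can be on data that ordinary boosting fits easily. Suppose that a vote of $M$ decision stumps separates the labels with margin $\theta$, so that the noiseless algorithm needs $O(\theta^{-2})$ steps. In the regime where SGLB is known to converge globally, we show that the worst-case time needed to make any progress on the logistic loss is $M^{(1+o(1))/\theta}$. The shrinkage rate must be as small as the reciprocal of this time. For the smoothed 0-1 loss, the critical shrinkage rate is $M^{-\Theta(\theta^{-2/3})}$. Both exponents are established by matching upper and lower bounds. The hard datasets have polynomial size, and a stretched-exponential lower bound holds at every fixed tree depth.

## 1. Introduction

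Gradient boosting (Friedman, 2001) builds a predictor by repeatedly fitting a small tree to the gradient of the loss. Its theoretical appeal goes back to the weak learning theorem: if a weighted vote of simple rules separates the data with margin $\theta$, then a number of rounds polynomial in $1/\theta$ gives a small training error (Freund & Schapire, 1997).

Ustimenko & Prokhorenkova (2021) proposed SGLB, which shrinks the model at a rate $\gamma$ and perturbs the gradient with Gaussian noise at inverse temperature $\beta$. As the learning rate vanishes and time grows, its excess training loss becomes $O(\delta_\Gamma(\gamma)+\frac d\beta\log\frac\beta d)$, even for non-convex losses. Here $d$ is the dimension of the space of ensembles, and the regularization error $\delta_\Gamma(\gamma)$ tends to zero with $\gamma$. Their analysis leaves the speed of convergence open. It also expresses $\delta_\Gamma(\gamma)$ through an implicit matrix: the expected projector of a tree grown on pure noise.

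We show that this guarantee has no polynomial version, even for convex losses, and we find the worst-case rates.

- For the logistic loss with stumps, both the required time and the required value of $1/\gamma$ are $M^{(1+o(1))/\theta}$. The constant in the exponent is exact.
- For the smoothed 0-1 loss, which is the main application in the SGLB paper, the required value of $1/\gamma$ is $M^{\Theta(\theta^{-2/3})}$. The algorithm can also stay near chance accuracy for $M^{\Omega(\theta^{-2/3})}$ iterations.
- At any fixed depth $D$, the training error can stay at or above $1/2$ for $\exp(\Omega(\theta^{-2^{-D}}))$ iterations, on datasets of size polynomial in $1/\theta$.

The cause is that greedy selection on noise almost never picks a feature surrounded by slightly corrupted copies of itself.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 explains how features are hidden. The results are stated in Section 5: upper bounds in Theorems 1 and 2, lower bounds in Theorems 3–5, and the resulting thresholds in Corollary 1. Section 6 contains the proofs, and Section 7 describes a remedy and open questions.

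## 2. Related Work

**Convergence of Langevin boosting.** Ustimenko & Beznosikov (2024) bound the Wasserstein distance between SGLB and its diffusion limit by $O(\epsilon^{1/4})$ on finite time intervals, where $\epsilon$ is the learning rate. They treat the ellipticity constant of the diffusion as given. Theorem 3 shows that it can be exponentially small. Ustimenko et al. (2023) note that the convergence rate of SGLB is unknown, and obtain rates for a different algorithm whose limiting tree distribution is uniform. General bounds for Langevin dynamics can be exponential because of non-convexity (Raginsky et al., 2017). The obstruction found here is present for convex losses too.

**Convergence without noise.** Polynomial rates for greedy methods with shrinkage are classical (Zhang, 2003), and the proof of Theorem 2(b) adapts that type of argument. Lu & Mazumder (2020) obtain rates when the greedy search is limited to a random subset of weak learners.

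**Selection among correlated features.** Nicodemus & Malley (2009) observed that tree importance scores can disfavor correlated features. Durst et al. (2026) analyze this effect for stumps on a pure-noise response. In their model, members of an equicorrelated block of $c$ features lose a factor of at most $c$ in selection probability. Our examples instead surround one distinguished feature with copies, which leads to an equicorrelated Gaussian orthant probability. For $n$ variables with correlation $q$, that probability is $n^{1-1/q}$ up to logarithmic factors (Steck, 1962; Pinasco et al., 2020). Lemma 1 below is an elementary form of this known estimate. We also use Maurey's sampling argument (Pisier, 1981) and the anti-concentration inequality of Esseen (1968).

## 3. Background

### 3.1. General Setup

We identify a model with its vector of predictions on the $N$ training examples. Throughout, $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. The letter $\xi$ denotes a vector with law $\mathcal N(0,NI_N)$, so that $\langle v,\xi\rangle\sim\mathcal N(0,\|v\|^2)$. The standard normal tail $\bar\Phi$ satisfies $c\,e^{-t^2/2}/(1+t)\le\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$, with an absolute constant $c>0$.

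A dataset provides labels $y\in\{\pm1\}^N$ and at most $M$ non-constant candidate splits $h_j\in\{\pm1\}^N$. A binary feature provides one split. The dataset has *margin* $\theta$ if some $f_0=\sum_ja_jh_j$ with $\sum_j|a_j|=1$ satisfies $y_if_{0,i}\ge\theta$ for all $i$.

The loss $L(z,y)\ge0$ is $G$-Lipschitz in $z$ and has a $K$-Lipschitz derivative. Put $\mathcal L_N(F)=\frac1N\sum_iL(F_i,y_i)$. Its gradient in our inner product is $g(F)=(\partial_zL(F_i,y_i))_i$, and $\|g(F)\|\le G$. We focus on the two losses used in the SGLB paper:

- the logistic loss $\log(1+e^{-yz})$;
- the smoothed 0-1 loss $(1+e^{yz/\varsigma})^{-1}$, with $\varsigma>0$ fixed.

Their values at $F=0$ are $\log2$ and $1/2$. On a dataset with positive margin, both have infimum zero over ensembles. We write $\operatorname{err}(F)$ for the fraction of examples with $y_iF_i\le0$.

### 3.2. Greedy Trees

For a tree structure $s$, let $P_s$ be the orthogonal projector that averages over its leaves. Given $z\in\mathbb R^N$, the oblivious tree $s(z)$ of depth $D$ is grown top-down. Each step adds the unused split that maximizes $\|P_sz\|^2$, with ties broken by index. This is the usual least-squares rule without score randomization. The case $D=1$ gives stumps.

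Let $u_j$ be $h_j$ centered and scaled to unit norm. The root split $j$ of $s(z)$ maximizes $|\langle u_j,z\rangle|$, and for every $v$,
$$\|P_{s(z)}v\|^2\ge\langle\mathbf 1,v\rangle^2+\langle u_j,v\rangle^2.\tag{1}$$

This rule is invariant under positive scaling of $z$. We take as the set of structures those that $s(\xi)$ returns with positive probability. Each is returned on a semialgebraic set of positive measure, and hence on an open ball. The homogeneity and non-degeneracy assumptions of the SGLB paper therefore hold.

### 3.3. Stochastic Gradient Langevin Boosting

SGLB starts from $\widehat F_0=0$ and iterates
$$s_\tau=s\Big(\widehat g_\tau+\sqrt{\tfrac2{\epsilon\beta}}\,\xi'_\tau\Big),\qquad
\widehat F_{\tau+1}=(1-\gamma\epsilon)\widehat F_\tau-\epsilon P_{s_\tau}\Big(\widehat g_\tau+\sqrt{\tfrac2{\epsilon\beta}}\,\xi_\tau\Big).\tag{2}$$
Here $\gamma\epsilon\le1$, the estimate $\widehat g_\tau$ of $g(\widehat F_\tau)$ has norm at most $G$, and $\xi_\tau,\xi'_\tau$ are fresh independent copies of $\xi$. The time elapsed after $\tau$ iterations is $\epsilon\tau$. Setting $\beta=\infty$ switches the noise off.

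Define
$$Q=\mathbb EP_{s(\xi)},\qquad\|F\|_Q^2=\langle F,Q^\dagger F\rangle\quad(F\in\operatorname{im}Q).$$
The preconditioner $P_\infty$ of the SGLB paper equals $NQ$. As $\epsilon\to0$, the chain (2) converges to a diffusion whose invariant density on $\operatorname{im}Q$ is proportional to $e^{-\beta U}$, where
$$U(F)=\mathcal L_N(F)+\tfrac\gamma2\|F\|_Q^2 .$$
As $\beta\to\infty$, this density concentrates on the minimizers of $U$. We write $F_\gamma$ for any such minimizer. Its excess loss is the regularization error that $\delta_\Gamma(\gamma)$ describes.

## 4. Hiding Features from SGLB

Take a binary feature whose correlation with the labels is $\theta$. Flipping a fraction of order $\theta$ of its signs can erase this correlation. We call such a copy a *decoy*. On Gaussian noise, the correlation of each decoy is that of the original plus a nearly independent perturbation. The original wins only if all these perturbations have the same sign.

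Our examples for stumps consist of $k$ blocks. Block $l$ contains an informative feature $x_{l0}$ and $n$ decoys:
$$x_{l0}=y\sigma_l,\qquad x_{lj}=y\sigma_l(1-2w_lB_{lj}),\quad j=1,\dots,n.\tag{3}$$
On a given example, the sign $\sigma_l$ tells whether $x_{l0}$ is correct. The bit $w_l$ tells whether flips are allowed, and the rare bits $B_{lj}$ perform them.

We say that a dataset is *$p$-confined* to a subspace $V_0$ if $\mathbb P(\operatorname{im}P_{s(\xi)}\not\subset V_0)\le p$. This property controls the discrete algorithm as well as its limit.

**Statement 1.** *Let a dataset be $p$-confined to $V_0$, and put $\mathcal L_0=\inf_{V_0}\mathcal L_N$. Then*
$$\mathcal L_N(F_\gamma)\ge\mathcal L_0-G^2p/\gamma.$$
*Suppose also that $G^2\epsilon\beta\le\eta^2\log(1/p)$ for some $\eta\in(0,1)$. Then, with $T=\min\{\epsilon\tau,1/\gamma\}$,*
$$\mathbb P(\widehat F_0,\dots,\widehat F_\tau\in V_0)\ge1-\tau p^{1-\eta},$$
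$$\mathbb E\mathcal L_N(\widehat F_\tau)\ge\mathcal L_0-G^2p^{1-\eta}T-G\sqrt{2^{D+1}p^{1-\eta}T/\beta}.$$

The condition on $\epsilon\beta$ covers the limit $\epsilon\to0$ taken in the SGLB paper. It also covers every fixed pair $(\epsilon,\beta)$ once $p$ is small. Some such condition is necessary, since the noiseless algorithm is fast.

## 5. Convergence Bounds for SGLB

We begin with a limit on how well a direction can be hidden. It holds for every dataset and every depth.

**Theorem 1.** *Let $\|v\|=1$ and $|\langle h_j,v\rangle|\ge\rho>0$ for some $j$. For all $\lambda\ge0$ and $\alpha\in(0,1/2)$,*
$$\mathbb E\|P_{s(\lambda v+\xi)}v\|^2\ge\frac{\alpha^2\rho^2}2\,\bar\Phi\left(\sqrt{\frac{1+\alpha}{1-2\alpha}\cdot\frac{2\log(2M)}\rho}\right).$$
*Consequently, for each $\eta>0$ there is $M_0(\eta)$ such that the left side is at least $M^{-(1+\eta)/\rho}$ whenever $M\ge M_0(\eta)$.*

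For $\lambda=0$, the left side is $\langle v,Qv\rangle$. In particular, every split lies in $\operatorname{im}Q$. The theorem yields explicit bounds on the regularization error and, for convex losses, on the running time.

**Theorem 2.** *Fix $\eta>0$ and let $M$ be large enough in terms of $\eta$. Let $f=\sum_ja_jh_j$, $A=\sum_j|a_j|$, and $\rho\in(0,1]$. Put*
$$\Lambda=M^{(1+\eta)/\rho},\qquad\bar{\mathcal L}=\max_{\|e\|\le A\rho}\mathcal L_N(f+e)\le\mathcal L_N(f)+GA\rho.$$

*(a) For every loss, $\mathcal L_N(F_\gamma)\le\bar{\mathcal L}+\gamma A^2\Lambda/2$.*

*(b) If the loss is convex, the gradients are exact, and $\epsilon\le1/(4K)$, then*
$$\frac1\tau\sum_{t<\tau}\mathbb E\mathcal L_N(\widehat F_t)\le\bar{\mathcal L}+\frac{\gamma A^2\Lambda}2+\frac{\mathcal L_N(0)}{\gamma\epsilon\tau}+\frac{2^D(K+\gamma)}{\gamma\beta}.$$
*For $\beta=\infty$, this holds with $\Lambda=1$ and $\bar{\mathcal L}=\mathcal L_N(f)$.*

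*(c) If $0\le L\le1$, then*
$$\mathcal L_N(F_\gamma)\le\mathcal L_N(f)+3\rho\max\{1,GA\}^{2/3}+5\gamma A^2M^{6/\rho}.$$

With margin $\theta$, any fixed positive level of the logistic loss is attained with $A=O(1/\theta)$. By part (b), the noiseless algorithm with $\epsilon=1$ and $\gamma$ of order $\theta^2$ reaches any such level in $O(\theta^{-2})$ iterations, at any depth. With noise, the bound has exponent of order $1/\theta$. Part (c) lowers the exponent for $1/\gamma$ to order $\theta^{-2/3}$, because a bounded loss tolerates large errors on a few examples.

Neither exponent can be improved.

**Theorem 3.** *Let $D=1$. For every $\eta\in(0,1)$ there is $C$ with the following property. For all $\theta\in(0,1/2]$ and $M\ge\theta^{-C}$, some dataset with margin $\theta$, at most $M$ binary features, and $N\le M^2$ is $M^{-(1-\eta)/\theta}$-confined to $y^\perp$.*

Together with Theorem 1, this shows that the worst-case value of $\langle y,Qy\rangle$ is $M^{-(1+o(1))/\theta}$. For any loss $\ell(yz)$ with $\ell$ convex, Jensen's inequality gives $\mathcal L_N\ge\ell(0)$ on $y^\perp$. Thus no model in this subspace improves on the zero model.

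**Theorem 4.** *Let $D=1$. For every $\delta>0$ there are $c,\theta_0>0$ with the following property. For all $\theta\le\theta_0$ and $M\ge\theta^{-6}$, some dataset with margin $\theta$, at most $M$ binary features, and $N=2M^2$ is $M^{-c\theta^{-2/3}}$-confined to a subspace on which both $\operatorname{err}$ and the smoothed 0-1 loss are at least $1/2-\delta$.*

Deeper trees do not restore a polynomial bound.

**Theorem 5.** *For every depth $D$ there are $c_D>0$ and datasets with arbitrarily small margin $\theta$, at most $4/\theta$ binary features, and $N=2(2/\theta)^{D+2}$ that are $\exp(-c_D\theta^{-2^{-D}})$-confined to a subspace $V_0$. Every $F\in V_0$ is independent of the label under the empirical distribution. In particular, on $V_0$ the error and the smoothed 0-1 loss are at least $1/2$, and the logistic loss is at least $\log2$.*

To summarize the case of stumps, let $W(\gamma)$ be the supremum of $\mathcal L_N(F_\gamma)$ over datasets with margin $\theta$ and at most $M$ splits.

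**Corollary 1.** *Let $D=1$, $\theta\to0$, and $\log M/\log(1/\theta)\to\infty$.*

*(a) Consider the logistic loss and $\gamma=M^{-c/\theta}$. If $c<1$, then $W(\gamma)\to\log2$. If $c>1$, then*
$$\limsup W(\gamma)\le\min\Big\{\log2-\frac{(1-1/c)^2}4,\ \frac{1+\log c}c\Big\}.$$
*The same conclusions hold for the worst-case expected loss averaged over the first $\lceil M^{c/\theta}/\epsilon\rceil$ iterations with exact gradients, when the parameters are tuned optimally subject to $1\le\beta\le1/\epsilon$.*

*(b) Consider the smoothed 0-1 loss and $\gamma=M^{-c\theta^{-2/3}}$. Then $\liminf W(\gamma)$ tends to $1/2$ as $c\to0$, and $\limsup W(\gamma)$ tends to $0$ as $c\to\infty$.*

## 6. Proofs

### 6.1. Preliminaries

**Lemma 1.** *Let $d_1,\dots,d_n$ be nonzero vectors and $q\in(0,1)$.*

*(a) If $n\le2M$ and some unit vector $e$ satisfies $\langle d_i,e\rangle\ge\sqrt q\,\|d_i\|$ for all $i$, then*
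$$\mathbb P(\langle d_i,\xi\rangle>0\ \forall i)\ge\tfrac12\bar\Phi\Big(\sqrt{2\log(2M)(1-q)/q}\Big).$$

*(b) If all pairwise cosines of the $d_i$ are at most $q$, then for every $t\ge0$,*
$$\mathbb P(\langle d_i,\xi\rangle\ge0\ \forall i)\le e^{-t^2(1-q)/(2q)}+e^{-n\bar\Phi(t)}.$$

*Proof.* Normalize the $d_i$.

For (a), write $\langle d_i,\xi\rangle=c_iZ+\sqrt{1-c_i^2}\,Z_i$. Here $c_i\ge\sqrt q$, and $Z=\langle e,\xi\rangle$ is independent of the family of standard normal variables $Z_i$. Put $t=\sqrt{2\log(2M)}$. By a union bound, all $Z_i\ge-t$ with probability at least $1/2$. On that event, $Z>t\sqrt{(1-q)/q}$ suffices.

For (b), we use the inequality of Slepian (1962): increasing the correlations of centered unit-variance Gaussian variables cannot decrease their orthant probability. We may therefore take $\langle d_i,\xi\rangle=\sqrt qZ-\sqrt{1-q}Z_i$ with independent standard normal variables. The event then requires $\max_iZ_i\le t$ or $Z\ge t\sqrt{(1-q)/q}$. ∎

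Consider a dataset of the form (3) whose features all have mean zero. If $x_{l0}$ is the root of $s(\xi)$, then the numbers $\langle x_{l0}-x_{lj},\xi\rangle$ are all nonnegative or all nonpositive. Suppose that, within each block, the differences $x_{l0}-x_{lj}=2y\sigma_lw_lB_{lj}$ are nonzero and have pairwise cosines at most $q$. By Lemma 1(b), for $D=1$ the dataset is $p$-confined to the span of $\mathbf 1$ and the decoys, with
$$p=2k\Big(e^{-t^2(1-q)/(2q)}+e^{-n\bar\Phi(t)}\Big).\tag{4}$$

*Proof of Statement 1.* Let $\Pi$ be the projector onto $V_0^\perp$. Then $\mathcal L_N(F)\ge\mathcal L_0-G\|\Pi F\|$. Call $s$ exceptional if $\Pi P_s\ne0$. Stationarity of $U$ gives $\gamma F_\gamma=-Qg(F_\gamma)$. Since $\Pi Q=\mathbb E\,\Pi P_{s(\xi)}$ has operator norm at most $p$, the first claim follows.

By scale invariance, $s_\tau=s(\xi'_\tau+z)$ with $\|z\|^2\le G^2\epsilon\beta/2$. Condition on $z$, and let $E$ be the event that $s(\xi)$ is exceptional. Hölder's inequality with exponent $2/\eta$ bounds the probability that $s_\tau$ is exceptional by
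$$\mathbb E\big[\mathbb 1_Ee^{\langle z,\xi\rangle-\|z\|^2/2}\big]\le p^{1-\eta/2}e^{\|z\|^2/\eta}\le p^{1-\eta}.$$
A union bound gives the second claim. Finally,
$$\Pi\widehat F_\tau=-\sum_{t<\tau}(1-\gamma\epsilon)^{\tau-1-t}\Big(\epsilon\Pi P_{s_t}\widehat g_t+\sqrt{2\epsilon/\beta}\,\Pi P_{s_t}\xi_t\Big).$$
The gradient terms contribute an expected norm of at most $Gp^{1-\eta}T$. The noise terms are martingale differences with $\mathbb E\|\Pi P_{s_t}\xi_t\|^2\le2^Dp^{1-\eta}$. Their weighted sum has second moment at most $2^{D+1}p^{1-\eta}T/\beta$, which gives the last claim. ∎

### 6.2. Proof of Theorem 1

If $|\langle\mathbf 1,v\rangle|\ge\alpha\rho$, the claim follows from (1). Otherwise, since $|\langle h_j,v\rangle|\le|\langle\mathbf 1,v\rangle|+|\langle u_j,v\rangle|$, one of the vectors $u=\pm u_j$ has $\vartheta:=\langle u,v\rangle\ge(1-\alpha)\rho$.

Let $J=\{i:|\langle u_i,v\rangle|\le\alpha\rho\}$. We show that noise in the direction of $u+v$ makes $u$ beat every split in $J$. For $w=\pm u_i$ with $i\in J$, put $d=u-w$. Then $\langle d,v\rangle\ge\vartheta-\alpha\rho>0$. Also $\langle d,u\rangle=\|d\|^2/2$, because $u$ and $w$ are unit vectors. Hence
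$$\langle d,u+v\rangle\ge\tfrac12\|d\|^2+\vartheta-\alpha\rho\ge\|d\|\sqrt{2(\vartheta-\alpha\rho)}.$$
Since $\|u+v\|^2=2(1+\vartheta)$, Lemma 1(a) applies with $q=(\vartheta-\alpha\rho)/(1+\vartheta)$. For this value,
$$\frac{1-q}q=\frac{1+\alpha\rho}{\vartheta-\alpha\rho}\le\frac{1+\alpha}{(1-2\alpha)\rho}.$$
On the event in that lemma, $\langle d,\lambda v+\xi\rangle>0$ for every $d$. The root is then outside $J$, and (1) gives $\|P_{s(\lambda v+\xi)}v\|\ge\alpha\rho$. This proves the first bound.

For fixed $\alpha$, its logarithm is at least $-\big(\frac{1+\alpha}{1-2\alpha}+o(1)\big)\frac{\log M}\rho$ as $M\to\infty$, uniformly in $\rho\in(0,1]$. Taking $\alpha$ small proves the second bound. ∎

### 6.3. Proof of Theorem 2

For all $j$, $v$, and $\lambda\ge0$,
$$|\langle h_j,v\rangle|\le\rho\|v\|+\sqrt{\Lambda\,\mathbb E\|P_{s(\lambda v+\xi)}v\|^2}.\tag{5}$$
Indeed, if the left side exceeds $\rho\|v\|$, then the last term is at least $\|v\|$ by Theorem 1.

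**Lemma 2.** *Every split $h_j$ has two approximations in $\operatorname{im}Q$:*

- *a vector $h_j'$ with $\|h_j-h'_j\|\le\rho$ and $\|h'_j\|_Q\le\sqrt\Lambda$;*
- *a vector $h''_j$ that differs from $h_j$ on at most $\rho N$ examples, with $\|h''_j\|_Q\le M^{3/\rho}$.*

*Proof.* For $\lambda=0$, the right side of (5) is the support function of the compact convex set $\rho\mathbb B+\sqrt\Lambda\,Q^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball. So $h_j$ belongs to this set, which gives $h_j'$.

Next, let $J=\{i:\langle u_i,u_j\rangle^2\le1-\rho\}$. For $i\in J$ and $d=u_j\pm u_i$, we have $\|d\|^2\ge\rho$. Therefore $\langle d,u_j\rangle=\|d\|^2/2\ge\sqrt{\rho/4}\,\|d\|$. By Lemma 1(a) and the pigeonhole principle, some $i\notin J$ is the root of $s(\xi)$ with probability at least
$$\frac1{2M}\bar\Phi\Big(\sqrt{8\log(2M)/\rho}\Big)\ge M^{-6/\rho}.$$
Let $P_i$ be the projector of this stump. Then $Q\succeq M^{-6/\rho}P_i$ by (1), and $\|h_j-P_ih_j\|^2\le\rho$.

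Put $h_j''=\operatorname{sign}(P_ih_j)$, with $\operatorname{sign}0=1$. Wherever $h''_j\neq h_j$, we have $|h_j-P_ih_j|\ge1$, so this happens on at most $\rho N$ examples. Moreover, $h''_j$ is a unit vector in $\operatorname{im}P_i$. Thus $\langle h''_j,v\rangle\le\|P_iv\|\le M^{3/\rho}\sqrt{\langle v,Qv\rangle}$ for all $v$, which is the required norm bound. ∎

**Part (a).** Use $\mathcal L_N(F_\gamma)\le U(F_\gamma)\le U(\sum_ja_jh'_j)$.

**Part (b).** Condition on the current iterate $F$, and denote the next one by $F^+$. Put $g=g(F)$ and $\mu^2=\mathbb E\|P_{s_\tau}g\|^2$. Let $f'=f+A\rho g/\|g\|$, or $f'=f$ if $g=0$. By (5), $-\langle g,f'\rangle\le A\sqrt\Lambda\mu$. Convexity then gives
$$-\langle g,F\rangle\le\bar{\mathcal L}-\mathcal L_N(F)+A\sqrt\Lambda\,\mu.$$
Smoothness of the loss and convexity of the squared norm give, respectively,
$$\mathbb E\mathcal L_N(F^+)\le\mathcal L_N(F)-\gamma\epsilon\langle g,F\rangle-\epsilon\mu^2+K\epsilon^2(\gamma^2\|F\|^2+\mu^2)+2^DK\epsilon/\beta,$$
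$$\mathbb E\|F^+\|^2\le(1-\gamma\epsilon)\|F\|^2+\epsilon\mu^2/\gamma+2^{D+1}\epsilon/\beta.$$
Let $\Psi(F)=\mathcal L_N(F)+\gamma\|F\|^2/4$. Combining the three inequalities and using $K\epsilon\le1/4$, we obtain
$$\frac{\mathbb E\Psi(F^+)-\Psi(F)}\epsilon\le\gamma\big(\bar{\mathcal L}-\mathcal L_N(F)\big)+\Big(\gamma A\sqrt\Lambda\mu-\frac{\mu^2}2\Big)+\frac{2^D(K+\gamma)}\beta.$$
The middle term is at most $\gamma^2A^2\Lambda/2$. Summing over iterations and using $\Psi\ge0$ proves the bound.

Without noise, the greedy choice of the root gives $|\langle h_j,g\rangle|\le\|P_{s(g)}g\|$ for every $j$. The same proof then works with $\rho=0$ and $\Lambda=1$.

**Part (c).** Apply Lemma 2 with $\eta=1$. Draw $m$ independent indices $j_t$ with probabilities $|a_j|/A$, and set
$$f_1=\sum_ja_jh_j'+\frac Am\sum_{t=1}^m\operatorname{sign}(a_{j_t})(h_{j_t}-h'_{j_t}).$$
Then $\mathbb Ef_1=f$ and $\mathbb E\|f_1-f\|^2\le A^2\rho^2/m$. Fix a draw with $\|f_1-f\|\le A\rho/\sqrt m$.

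Replace each $h_{j_t}$ by $h''_{j_t}$ to obtain $f_2$. This changes at most $m\rho N$ predictions, and $\|f_2\|_Q\le3AM^{3/\rho}$. Therefore
$$\mathcal L_N(F_\gamma)\le U(f_2)\le\mathcal L_N(f)+\frac{GA\rho}{\sqrt m}+m\rho+5\gamma A^2M^{6/\rho}.$$
Take $m=\lceil\max\{1,GA\}^{2/3}\rceil$. ∎

### 6.4. Proof of Theorem 3

Choose a prime $m\in[9/(\eta\theta),18/(\eta\theta)]$ and put
$$r=\Big\lceil\frac{m\theta}{1+\theta}\Big\rceil,\qquad q=\frac rm,\qquad k=2(m-r),\qquad\theta'=\frac r{m-r}.$$
Then $\theta'\ge\theta$, and
$$\frac{1-q}q=\frac1{\theta'}\ge\frac1\theta-\frac{(1+\theta)^2}{m\theta^2}\ge\frac{1-\eta/4}\theta.\tag{6}$$
In particular, $\theta'<1$ and $k>m$. Let $n=\lfloor M/k\rfloor-1$. Choose $\nu$ with $n\le m^\nu<mn$, and fix distinct points $z_1,\dots,z_n\in\mathbb F_m^\nu$.

The examples are all triples $(y,i,\varphi)$, where $y=\pm1$, $i\in\mathbb Z_k$, and $\varphi:\mathbb F_m^\nu\to\mathbb F_m$ is affine. Define the features by (3) with the following choices:

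- $\sigma_l=1$ if and only if $(i+l)\bmod k\in\{0,\dots,m-1\}$;
- $w_l=1$ if and only if $\sigma_l=1$;
- $B_{lj}=1$ if and only if $\varphi(z_j)\in\{0,\dots,r-1\}$.

All features have mean zero. On every example, $\frac1k\sum_l\sigma_l=(2m-k)/k=\theta'$, so the dataset has margin $\theta$.

For a uniformly random example, the bits $B_{lj}$ within a block are pairwise independent, have mean $q$, and are independent of $\sigma_l$. Consequently,
$$\langle y,x_{lj}\rangle=\theta'-2qm/k=0,$$
and the differences $x_{l0}-x_{lj}$ have pairwise cosines exactly $q$. Since $\langle y,\mathbf 1\rangle=0$ as well, (4) gives confinement to $y^\perp$.

Take $t^2=2(1-\eta/4)\log n$. By (6), the first exponential in (4) is at most $n^{-(1-\eta/2)/\theta}$. If $C$ is large in terms of $\eta$, then $M\ge\theta^{-C}\ge2^C$ ensures that
$$4k\le M^{\eta/8},\qquad n\ge M^{1-\eta/8},\qquad n\bar\Phi(t)\ge n^{\eta/5}\ge\theta^{-1}\log n.$$
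Hence $p\le4kn^{-(1-\eta/2)/\theta}\le M^{-(1-\eta)/\theta}$. Finally, $N=2km^{\nu+1}\le2m^2M\le M^2$. ∎

### 6.5. Proof of Theorem 4

A model orthogonal to $y$ may still classify most examples correctly. We therefore use more flips and make them only weakly related to the label.

For a small $\alpha=\alpha(\delta)\in(0,1)$, put $q=(2\theta/\alpha)^{2/3}$ and $b=\alpha\sqrt q$. Take $\theta_0$ small enough that $q\le1/100$, and let $k=n=\lfloor\sqrt M\rfloor-1$.

Generate a random example by (3). The label $y$ is a fair sign. The blocks $(w_l,\sigma_l,(B_{lj})_j)$ are independent of each other and of $y$. Within a block, $w_l$ is a fair bit and
$$\mathbb E(\sigma_l\mid w_l=1)=b,\qquad\mathbb E(\sigma_l\mid w_l=0)=-(1-2q)b.$$
The $B_{lj}$ are independent Bernoulli$(q)$ variables, independent of $(w_l,\sigma_l)$. These choices give $\mathbb E\sigma_l=qb=2\theta$ and $\mathbb E\,yx_{lj}=0$ for $j\ge1$.

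The following lemma is proved in Appendix A.

**Lemma 3.** *Every affine function $F$ of the decoys satisfies $\mathbb P(yF>0)\le1/2+C\alpha^{1/4}$, where $C$ is an absolute constant.*

Fix $\alpha$ so that $C\alpha^{1/4}\le\delta/2$. Draw $M^2$ independent examples and add the mirror image $(-x,-y)$ of each. All features now have empirical mean zero. Each of the following properties holds with probability tending to one as $\theta_0\to0$.

1. Every example has $\frac1n\sum_l\sigma_l\ge\theta$. By Hoeffding's inequality, this fails with probability at most $M^2e^{-n\theta^2/2}$, and $n\theta^2\ge M^{1/6}/2$.
2. Each event $\{w_lB_{lj}=1\}$ has frequency at least $q/3$. Each event $\{w_lB_{lj}B_{lj'}=1\}$ with $j\ne j'$ has frequency at most $2q^2/3$. Their probabilities are $q/2$ and $q^2/2$, and $M^2q^4\ge M$, so Hoeffding's inequality and a union bound apply.
3. Every affine function of the decoys has empirical error at least $1/2-\delta$. The events $\{yF\le0\}$ form a class of VC dimension at most $M+1$. By the uniform convergence theorem of Vapnik & Chervonenkis (1971), their frequencies are within $O(\sqrt{\log M/M})$ of their probabilities. This applies to each half of the dataset, since the distribution is mirror symmetric. Now use Lemma 3.

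Fix a sample with all three properties, and let $V_0$ be the span of $\mathbf 1$ and the decoys. Property 1 gives the margin. By property 2, (4) holds with $2q$ in place of $q$.

Take $t^2=\log n$. For small $\theta_0$ we have $n\bar\Phi(t)\ge M^{1/5}$, while $1/q\le M^{1/9}$. The first exponential in (4) therefore dominates, and
$$p\le4n^{3/2-1/(4q)}\le M^{-1/(10q)}.$$
This proves confinement with $c=(\alpha/2)^{2/3}/10$.

It remains to bound the smoothed loss. If $Z$ is a standard logistic variable, its symmetry gives $\mathcal L_N(F)=\mathbb E\operatorname{err}(F+\varsigma Z\mathbf 1)$. Since $\mathbf 1\in V_0$, property 3 implies $\mathcal L_N\ge1/2-\delta$ on $V_0$. ∎

### 6.6. Proof of Theorem 5

We use one family of decoys for each level of the tree. Let $n$ be a large power of two, and put
$$q_1=\frac1{256n},\qquad q_{i+1}=q_i^2\quad(i\le D),\qquad k=\frac1{2q_{D+1}}.$$
The examples are all tuples $(y,r,J,\varphi)$. Here $y$ and $r$ are signs, $J\in\{1,\dots,k\}$, and $\varphi$ is a polynomial of degree at most $D$ over the field with $2k$ elements.

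Assign distinct field elements to the pairs $(i,j)$ with $i\le D$ and $j\le n$. Let $B_{ij}$ indicate that the value of $\varphi$ at that element lies in a fixed set of size $2kq_i$. For a uniformly random example, these bits are $(D+1)$-wise independent with means $q_i$. The features are:

- the decoys $x_{ij}=r(1-2B_{ij})$, which have *level* $i$;
- the features $x_l^\pm$, $l\le k$, which equal $\pm y$ if $J=l$ and $r$ otherwise, and have level $D+1$.

A feature of level $D+1$ also has the form $r(1-2B)$, where $B$ has mean $q_{D+1}$ and is independent of $(r,\varphi)$. Since $\frac1{2k}\sum_l(x_l^+-x_l^-)=y/k$, the dataset has margin $\theta=1/k$. It has $M=Dn+2k\le4k$ features and $N=4k(2k)^{D+1}$ examples.

Let $V_0$ consist of all functions of $(r,\varphi)$. These are independent of $y$. It suffices to show that, with probability at least $1-e^{-\Omega_D(n)}$, the $i$-th split of $s(\xi)$ has level at most $i$ for every $i\le D$.

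**The gain of a split.** Fix a sequence of $i-1$ distinct decoys whose $t$-th member has level at most $t$. Let $R$ be one of the leaves it defines. By Bayes' rule, the odds of $r=1$ on $R$ lie between $\pi$ and $1/\pi$, where $\pi=q_1\cdots q_{i-1}=q_i/q_1$. Thus
$$v_R:=\operatorname{Var}(r\mid R)\ge q_i/q_1.$$
An unused feature $x=r(1-2B)$ with flip rate $q$ decomposes on $R$ as
$$x-\mathbb E(x\mid R)=(1-2q)\big(r-\mathbb E(r\mid R)\big)+2r(q-B).$$
The two terms are orthogonal, with conditional variances $(1-2q)^2v_R$ and $4q(1-q)$. Extend them by zero outside $R$ and normalize them. Denote their inner products with $\xi$ by $Z_R$ and $Z_{R,x}$. Adding $x$ to the tree increases $\|P_s\xi\|^2$ by
$$\sum_R\big(Z_R\cos\psi_{R,x}+Z_{R,x}\sin\psi_{R,x}\big)^2,\qquad2\sqrt{q/v_R}\le\tan\psi_{R,x}\le4\sqrt{q/v_R},\tag{7}$$
where $\psi_{R,x}\in(0,\pi/2)$.

**A likely event.** By $(D+1)$-wise independence, the variables $Z_R$ and $Z_{R,x}$, over all leaves and unused decoys, are uncorrelated. They are therefore independent standard normal variables. Consider the following two conditions:

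- $|Z_R|\le\sqrt n$ and $|Z_{R,x}|\le\sqrt n$ for all leaves and all unused features;
- some unused decoy $x^*$ of level $i$ has $\operatorname{sign}(Z_R)Z_{R,x^*}\ge1$ on every leaf.

Since $\bar\Phi(1)>1/7$, the probability that either fails is at most
$$2^D(M+1)e^{-n/2}+\big(1-7^{-2^D}\big)^{n-D}.\tag{8}$$

**The comparison.** Assume both conditions, and let $x$ have level greater than $i$. On a leaf $R$, write $\psi^*=\psi_{R,x^*}$ and $\psi=\psi_{R,x}$. By (7), $\tan\psi^*\le4\sqrt{q_1}=1/(4\sqrt n)$, and so $\sin\psi^*\ge\frac12\tan\psi^*\ge\sqrt{q_i/v_R}$. It follows that
$$\sin\psi\le4\sqrt{q_{i+1}/v_R}\le\frac{\sin\psi^*}{4\sqrt n}.$$
Using $1-\cos\psi^*\le\sin^2\psi^*$, we obtain
$$|Z_R\cos\psi^*+Z_{R,x^*}\sin\psi^*|\ge|Z_R|+\tfrac34\sin\psi^*,$$
$$|Z_R\cos\psi+Z_{R,x}\sin\psi|\le|Z_R|+\tfrac14\sin\psi^*.$$
Thus $x^*$ strictly beats $x$ on every leaf, and the next split has level at most $i$.

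Sum (8) over the at most $DM^D$ initial sequences. As $M$ is polynomial in $n$, the sum is $e^{-\Omega_D(n)}$. The theorem follows because $n=(2/\theta)^{2^{-D}}/256$. ∎

### 6.7. Proof of Corollary 1

We always have $\mathcal L_N(F_\gamma)\le\mathcal L_N(0)$. The lower bounds follow from Statement 1 and Theorems 3 and 4, with $\eta$ and $\delta$ small. For the upper bounds, let $f_0$ attain the margin.

**Logistic loss.** Choose $c'>1$ and $\eta>0$ with $(1+\eta)c'<c$. Apply Theorem 2(a) with $f=\lambda f_0/\theta$ and $\rho=\theta/c'$. Then $\gamma A^2\Lambda\to0$ and $A\rho=\lambda/c'$.

Lipschitz continuity gives $\bar{\mathcal L}\le e^{-\lambda}+\lambda/c'$, and we take $\lambda=\log c'$. For the other bound, note that the margins of $f+e$ are at least $\lambda-|e_i|$. Since $\log(1+e^{-z})$ is decreasing and at most $\log2-z/2+z^2/8$,
$$\bar{\mathcal L}\le\log2-\lambda(1-1/c')/2+\lambda^2/4.$$
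Here we take $\lambda=1-1/c'$. Now let $c'\to c$.

For the time bound, use Theorem 2(b) with $\gamma=M^{-c''/\theta}$, where $(1+\eta)c'<c''<c$, and with $\beta=1/\epsilon=\gamma^{-2}$. When $c<1$, the choice $f=0$ and $0<c''<c$ gives the upper bound $\log2+o(1)$.

**Smoothed 0-1 loss.** Here $G=1/(4\varsigma)$. Apply Theorem 2(c) with $f=\lambda\varsigma f_0/\theta$ and $\rho=7\theta^{2/3}/c$. This gives $\limsup W(\gamma)\le e^{-\lambda}+21\lambda^{2/3}/c$. Take $\lambda=\log c$. ∎

## 7. Conclusion & Future Work

The noise that gives SGLB its global convergence can also destroy the polynomial weak learning guarantee. This is consistent with the theorems of Ustimenko & Prokhorenkova (2021), which take limits on a fixed dataset. For stumps, our bounds determine how far their regularization error and the convex convergence time can be improved in terms of the margin and the number of splits.

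The proofs suggest a simple remedy: with probability $1/2$, choose the root split uniformly at random. This preserves the assumptions of SGLB and makes (5) hold with $\rho=0$ and $\Lambda=2M$. Parts (a) and (b) of Theorem 2 then give polynomial bounds. The modification is close to the randomized selection of Lu & Mazumder (2020) and Ustimenko et al. (2023).

Two questions remain open. For $D\ge2$, the exponents in Theorems 2 and 5 do not match, and we do not know whether a depth growing with $1/\theta$ removes the obstruction. For the smoothed 0-1 loss, our upper bound concerns only the limiting model. The time needed to reach it may exceed our lower bound because of barriers in the loss.

## References

- Durst, A., Fröhlich, B., and Behr, M. When independent noise outranks correlated signal: Max-selection bias in random forests. arXiv:2612.38959, 2026.
- Eliseeva, Yu. S. and Zaitsev, A. Yu. Estimates for the concentration functions of weighted sums of independent random variables. arXiv:1203.5520, 2012.
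- Esseen, C. G. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9:290–308, 1968.
- Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.
- Friedman, J. H. Greedy function approximation: A gradient boosting machine. *Ann. Statist.*, 29, 2001.
- Lu, H. and Mazumder, R. Randomized gradient boosting machine. *SIAM J. Optim.*, 30, 2020.
- Nicodemus, K. K. and Malley, J. D. Predictor correlation impacts machine learning algorithms: Implications for genomic studies. *Bioinformatics*, 25, 2009.
- Pinasco, D., Smucler, E., and Zalduendo, I. Orthant probabilities and the attainment of maxima on a vertex of a simplex. arXiv:2004.04682, 2020.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
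- Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.
- Slepian, D. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 41, 1962.
- Steck, G. P. Orthant probabilities for the equicorrelated multivariate normal distribution. *Biometrika*, 49:433–445, 1962.
- Ustimenko, A., Beliakov, A., and Prokhorenkova, L. Gradient boosting performs Gaussian process inference. *ICLR*, 2023. arXiv:2206.05608.
- Ustimenko, A. and Beznosikov, A. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. *ICLR*, 2024. arXiv:2310.06081.
- Ustimenko, A. and Prokhorenkova, L. SGLB: Stochastic Gradient Langevin Boosting. *ICML*, 2021. arXiv:2001.07248.
- Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.
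- Zhang, T. Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inf. Theory*, 49, 2003.

## A. Proof of Lemma 3

We use the inequality of Esseen (1968); see also Eliseeva & Zaitsev (2012, Proposition 2). For independent symmetric variables $Y_l$ and $\lambda>0$, it gives
$$\sup_x\mathbb P\Big(\sum_lY_l\in[x,x+\lambda]\Big)\le C\lambda\Big(\sum_l\mathbb E\min\{Y_l^2,\lambda^2\}\Big)^{-1/2}.\tag{9}$$
The cited statement has $Y_l-Y_l'$ on the right, where $Y_l'$ is an independent copy. Our form follows because, given $Y_l$, we have $|Y_l-Y'_l|\ge|Y_l|$ with probability at least $1/2$.

Write $F=a_0+\sum_l\sum_{j\ge1}a_{lj}x_{lj}$. Then
$$yF=a_0y+\sum_l\sigma_lc_l,\qquad c_l=\sum_ja_{lj}(1-2w_lB_{lj}),\qquad\mathbb E\sigma_lc_l=0.$$
Put $v_l=\mathbb Ec_l^2$. Order the blocks so that $v_1\ge v_2\ge\cdots$, and set $v_l=0$ for $l>k$. We will replace the $\sigma_l$ by fair signs, treating the blocks with large and small $v_l$ separately.

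**Fourth moments.** Let $A_l=\sum_ja_{lj}$ and $X_l=\sum_ja_{lj}(B_{lj}-q)$. Then $c_l=A_l$ when $w_l=0$, and $c_l=(1-2q)A_l-2X_l$ when $w_l=1$. Hence $v_l\ge A_l^2/2+2\mathbb EX_l^2$ and $|c_l|\le|A_l|+2|X_l|$. Expanding the fourth power gives
$$\mathbb EX_l^4\le3(\mathbb EX_l^2)^2+q(1-q)\sum_ja_{lj}^4\le(3+2/q)(\mathbb EX_l^2)^2.$$
It follows that $\mathbb Ec_l^4\le\kappa v_l^2$, where $\kappa=C_0/q$ and $C_0\ge1$ is absolute. Put $H=\lceil\kappa/\sqrt\alpha\rceil$.

**The first $H$ blocks.** Couple each $\sigma_l$ with a fair sign $\sigma^0_l$ by thresholding a common uniform variable, independently across blocks. Then $\sigma_l^0$ is independent of $(w_l,(B_{lj})_j)$. Given these variables, $\sigma_l\ne\sigma_l^0$ with probability at most $b/2$.

The law of one block has relative entropy at most $b^2$ with respect to its version with a fair sign. By Pinsker's inequality, replacing the first $H$ signs changes any probability by at most $b\sqrt H$. Therefore
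$$\mathbb P(yF>0)\le b\sqrt H+\mathbb P(S+\Delta>0),$$
where
$$S=a_0y+\sum_l\sigma_l^0c_l,\qquad\Delta=\sum_{l>H}(\sigma_l-\sigma_l^0)c_l.$$
The variable $S$ is symmetric, and $b\sqrt H\le\sqrt{2C_0}\,\alpha^{3/4}$. If $v_H=0$, then $\Delta=0$ and the lemma follows.

**The remaining blocks.** Otherwise, put $m_l=\min\{v_l,v_H\}$, $V=\sum_lm_l$, and $\lambda^2=\kappa V/H$. Since $V\ge Hv_H$, we have $\lambda^2\ge\kappa v_H$.

The summands of $\Delta$ are independent and centered, so $\mathbb E\Delta^2\le2b\sum_{l>H}v_l\le2bV$. Chebyshev's inequality gives
$$\mathbb P(\Delta>\lambda)\le2bH/\kappa\le4\sqrt\alpha.$$
For $v_l>0$, apply $\min\{z,\lambda^2\}\ge z-z^2/(4\lambda^2)$ with $z=c_l^2m_l/v_l\le c_l^2$. This yields
$$\mathbb E\min\{c_l^2,\lambda^2\}\ge m_l-\frac{\kappa m_l^2}{4\lambda^2}\ge\frac34m_l.$$
By (9), $\mathbb P(-\lambda\le S\le0)\le C'\lambda/\sqrt V=C'\sqrt{\kappa/H}\le C'\alpha^{1/4}$. Finally,
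$$\mathbb P(S+\Delta>0)\le\mathbb P(S>0)+\mathbb P(-\lambda\le S\le0)+\mathbb P(\Delta>\lambda)\le\tfrac12+C'\alpha^{1/4}+4\sqrt\alpha,$$
which proves the lemma. ∎
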